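# The exact anytime rate of the Krasnosel'skiĭ-Mann iteration with stable inertial factors and a constant coefficient in [1/2, 1)

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inertial Krasnosel'skiĭ-Mann iteration in real Hilbert spaces with a constant coefficient $\alpha$. The inertial factors are fixed in advance, but they may change sign and need not be monotone. Let $W_k$ be the worst-case ratio of the $k$-th residual to the initial distance from the fixed point set. We prove that $\sum_{k\le N}W_k^2\ge c\log N$ if $\alpha\in[1/2,1]$ and the factors are stable, meaning that summable errors leave the iterates of linear problems bounded. The same bound holds for all $\alpha\in(0,1]$, without stability, if the factors lie in $[-1,\bar t\,]$ with $\bar t<1$. Hence no such sequence improves the worst-case order $k^{-1/2}$ at every iterate. The obstruction is nonlinear, and it disappears when the stopping time is known. For each $\alpha\in(0,1)$, we construct stable factors with rate $O(1/k)$ at every iterate on affine problems, and along a prescribed geometric subsequence on all problems.

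**Keywords** Non-expansive operator · Krasnosel'skiĭ-Mann iteration · inertial factor · anytime rate · lower bound · Douglas-Rachford splitting

**Mathematics Subject Classification** 47H09 · 47J26 · 65K15

## 1 Introduction

Throughout, $\mathcal H$ is an infinite-dimensional real Hilbert space, and $T:\mathcal H\to\mathcal H$ is non-expansive with $\operatorname{Fix}T\neq\emptyset$. For $\alpha\in(0,1)$, the Krasnosel'skiĭ-Mann iteration $x_{k+1}=(1-\alpha)x_k+\alpha Tx_k$ drives the residual $\|x_k-Tx_k\|$ to zero at the rate $O(k^{-1/2})$. Building on [2], Maingé [15] introduced the inertial version
$$
y_k=x_k+t_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\alpha)y_k+\alpha Ty_k,\qquad k=0,1,\dots \tag{1}
$$
We keep $\alpha$ constant and take $t_0=0$ and $x_{-1}=x_0$. Conditions on $\{t_k\}$ that are free of iterates and ensure weak convergence are given in [4, 7, 16]. Dong's conditions [7] concern coefficients in $[1/2,1)$, the range that arises from the Peaceman/Douglas-Rachford splitting.

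Inertia is added in order to gain speed, yet these results do not improve the exponent $1/2$. The optimal order $1/k$ [17] is attained by modified recursions, which use an anchor [13], a correction term [5, 11] or a second extrapolation [21]. We ask whether the factors in (1) can do this by themselves. Define
$$
W_k:=\sup\{\|x_k-Tx_k\| : T\text{ non-expansive},\ Tz=z,\ \|x_0-z\|\le1\}.
$$
An *anytime* rate is a bound on $W_k$ that holds for every $k$, with one sequence $\{t_k\}$.

The usual lower bounds of order $k^{-1/2}$ concern stationary methods and come from linear operators [8, 9]. They do not cover irregular parameters, which can be much more powerful. Step sizes alone accelerate gradient descent [1], even in the anytime sense [23], which answers a question in [12]. Limits to acceleration by schedules in convex minimization are proved in [10, 14], and negative momentum is known to help in saddle point problems [19].

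Our main result, Theorem 4.1, states that
$$
\sum_{k=0}^N W_k^2\ge c\log N,\qquad\text{and hence}\qquad \limsup_{k\to\infty}\sqrt k\,W_k>0,
$$
under either of the following hypotheses.

**(a)** $\alpha\in(0,1]$, and $-1\le t_k\le\bar t<1$ for all $k$.

**(b)** $\alpha\in[1/2,1]$, and $\{t_k\}$ is any stable real sequence.

Stability (Definition 1) is necessary for any convergence theorem that tolerates summable errors.

Theorem 5.1 shows that this is the right form of the lower bound. For each $\alpha\in(0,1)$, it gives a stable sequence with rate $O(1/k)$ at every iterate for affine operators, so linear examples cannot prove case (b) when $\alpha<1$. The same sequence has $W_k=O(1/k)$ along a geometric subsequence, so the upper limit cannot be replaced by a lower limit. Thus, for $\alpha\in[1/2,1)$ and stable factors, the best exponent is $1$ if the stopping time is known and $1/2$ if it is not.

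The idea behind the lower bound is as follows. To damp a slow rotation quickly, (1) must often choose $y_k$ far from both $x_k$ and $x_{k-1}$. A thin nonlinear layer placed through such a point barely changes the orbit, but it produces a large residual. The main work is to place the layer where the distant past of the orbit does not meet it.

Sect. 2 collects auxiliary facts, and Sect. 3 introduces stability. The lower bound is proved in Sect. 4, and the construction is given in Sect. 5. Sect. 6 treats splitting methods, and Sect. 7 concludes.

## 2 Preliminary Results

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $T$ or on the starting point.

In this section $\alpha\in(0,1)$. Put $G:=\alpha(I-T)$, $T_\alpha:=I-G$ and $\nu:=1/\alpha-1$. Non-expansiveness of $T$ is equivalent to
$$
2\langle Gx-Gy,x-y\rangle\ge(1+\nu)\|Gx-Gy\|^2. \tag{2}
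$$
Thus $\|T_\alpha x-T_\alpha p\|^2\le\|x-p\|^2-\nu\|Gx-Gp\|^2$ and $\|GT_\alpha x\|\le\|Gx\|$. Summing along two orbits gives
$$
\|GT_\alpha^kx\|\le\|Gp\|+\|x-p\|/\sqrt{\nu k},\qquad x,p\in\mathcal H. \tag{3}
$$

Let $S(s)$ be the flow of $\dot p=-Gp$. It is non-expansive, and $\|GS(s)p\|$ is non-increasing in $s$ [6]. The next two lemmas are used only for Theorem 5.1.

**Lemma 2.1** *Let $h>0$, $r:=\|Gp\|$ and $q:=(p-S(h)p)/h$. Then $\|q\|\le r$ and*
$$
2\langle Gy-q,y-p\rangle\ge(1+\nu/2)\|Gy\|^2-C(1+h)^2r^2,\qquad y\in\mathcal H.
$$

*Proof* For $s\in[0,h]$, we have $\|GS(s)p\|\le r$ and $\|S(s)p-p\|\le hr$. By (2),
$$
2\langle Gy-GS(s)p,y-p\rangle\ge(1+\nu)\|Gy\|^2-2(1+\nu+h)r\|Gy\|-2hr^2 .
$$
Average over $s$ and apply Young's inequality. ∎

**Lemma 2.2** *Suppose that $\|S(s)p-p\|\le\rho$ for $0\le s\le\Delta$, and let $\eta\in(0,1]$. Then some $u$ satisfies $\|Gu\|\le(1+\eta)\rho/\Delta$ and $\|u-p\|\le2\rho/\eta$.*

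*Proof* Let $\lambda:=\Delta/\eta$, $u:=(I+\lambda G)^{-1}p$ and $g:=Gu$. By monotonicity, the derivative of $\frac12\|S(s)p-u\|^2$ is at most $\rho\|g\|-\lambda\|g\|^2$. Its increment over $[0,\Delta]$ is at least $\langle p-u,S(\Delta)p-p\rangle\ge-\lambda\rho\|g\|$. Hence $\|g\|\le\rho(1/\Delta+1/\lambda)$, which gives both bounds. ∎

## 3 Inertial Krasnosel'skiĭ-Mann iteration

For comparison, we first record the two known benchmarks.

**Proposition 1** *(i) If $\alpha\in(0,1)$ and $t_k\equiv0$, then $W_k\le1/\sqrt{\alpha(1-\alpha)k}$. (ii) For every choice of the factors, $W_k\ge2/(k+1)$.*

Item (i) follows from (3). Item (ii) is the bound of [17, Theorem 4.6] for deterministic methods that use $k$ evaluations of $T$.

For $j\ge0$, define polynomials by $K_{j-1,j}:=0$, $K_{j,j}:=1$ and
$$
K_{k+1,j}(\eta):=\eta\big((1+t_k)K_{k,j}(\eta)-t_kK_{k-1,j}(\eta)\big),\qquad k\ge j. \tag{4}
$$
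If $T$ is linear, an error $e$ added to $x_j$ changes $x_k$ by $K_{k,j}((1-\alpha)I+\alpha T)e$.

**Definition 1** The sequence $\{t_k\}$ is *stable* if the polynomials $K_{k,j}$ are uniformly bounded on the disc $|\eta-(1-\alpha)|\le\alpha$.

Equivalently, for each linear non-expansive $T$, the iterates remain bounded under every summable sequence of errors. One direction follows from von Neumann's inequality. The other follows from the uniform boundedness principle, applied with the bilateral shift as $T$.

For $0\le j,m\le k$, put
$$
\beta^k_k:=0,\qquad\beta^k_{m}:=1+t_{m+1}\beta^k_{m+1}\ \ (m<k),\qquad \tau_{j,k}:=\sum_{m=j}^{k-1}\beta_m^k .
$$
Suppose that a sequence satisfies $x_{m+1}=x_m+t_m(x_m-x_{m-1})+u_m$. Direct substitution shows that
$$
z_m:=x_m+t_m\beta^k_m(x_m-x_{m-1})\quad\text{satisfies}\quad z_{m+1}=z_m+\beta^k_mu_m,\quad z_k=x_k. \tag{5}
$$
In particular, $\beta_m^k=K_{k,m+1}(1)$. Also, $\tau_{j,k}$ is the position at time $k$ when $u_m\equiv1$ and $x_j=x_{j-1}=0$. The next lemma says that this position advances at a positive speed unless it makes large jumps.

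**Lemma 3.1** *Assume (a) or (b). There are constants $B\ge 1$ and $c_1>0$ with the following properties.*

*(i) $|\beta^k_m|\le B$ for all $m\le k$. Consequently $|t_k|,|1+t_k|\le B+1$, and every product of consecutive factors has modulus at most $2B$.*

*(ii) If $n:=k-j\ge1$ and $|\tau_{j,m}-\tau_{j,m-1}|\le c_1n$ for $j<m\le k$, then $\tau_{j,k}\ge c_1n$.*

*Proof* The consequences in (i) follow from $\beta^{k+1}_{k-1}=1+t_k$ and $\beta^{k+1}_m-\beta^k_m=t_{m+1}\cdots t_k$.

Assume (a), with $\bar t\ge0$, and put $B:=1/(1-\bar t)$. Each map $\beta\mapsto1+t_m\beta$ preserves $[1-B,B]$, which proves (i). Since $|t_{m+1}|\le1$, we have $2\beta^k_m\ge1+(\beta^k_m)^2-(\beta^k_{m+1})^2$. Summing gives $\tau_{j,k}\ge n/2$.

Assume (b). Then (i) is immediate. Let $U_m$ solve the recursion (4) with $U_{j-1}=U_j=1$. We bound $U_k$ near $\eta=1$ and then compare it with an exponential.

Since $U_k=K_{k,j}-t_j\eta K_{k,j+1}$ and $\alpha\ge1/2$, we have $|U_k|\le C$ on the disc $\Omega:=\{|\eta-\frac12|\le\frac12\}$. By induction, $U_k=\eta^hR(\eta)$ with $h=\lceil n/2\rceil$ and $\deg R\le h$. Hence $|R|\le C2^h$ for $|\eta-\frac34|\le\frac14$, and Bernstein's growth lemma gives $|R|\le C8^h$ for $|\eta-\frac34|\le1$. Therefore $|U_k|\le C2^{-h}$ on the arc of $\partial\Omega$ where $|\eta|\le\frac1{16}$.

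Seen from $e^{-\mu}$, where $0<\mu\le\frac12$, this arc has harmonic measure at least $c\mu$. The two-constants theorem (see [18] for both classical results) yields
$$
|U_k(e^{-\mu})|\le Ce^{-c\mu n}.
$$
Fix $M$ with $Ce^{-cM}\le\frac14$, and put $\mu:=M/n$. The hypothesis with $m=j+1$ gives $c_1n\ge1$. Thus $\mu\le\frac12$ if $c_1\le1/(2M)$.

Let $x_m:=\tau_{j,m}$, let $z_m$ be as in (5), and set $x_{j-1}=z_{j-1}=0$. Then $|z_{m+1}-z_m|\le B$ and $|x_m-z_m|\le Cc_1n$. Define
$$
Q(z,x):=e^{-\mu z}(1-\mu(x-z)),\qquad \hat U_m:=Q(z_m,x_m).
$$
Then $\hat U_{j-1}=\hat U_j=1$ and $\hat U_k=e^{-\mu\tau_{j,k}}$. Since $Q$ is affine in $x$,
$$
\hat U_{m+1}=e^{-\mu}\big((1+t_m)Q(z_{m+1}-1,x_m)-t_mQ(z_{m+1}-1,x_{m-1})\big).
$$
Moreover, $\partial_zQ=\mu^2(x-z)e^{-\mu z}$. So $\hat U_m$ satisfies (4) at $\eta=e^{-\mu}$, up to an error of at most $C\mu^2c_1ne^{CM}$ per step. Stability gives
$$
|\hat U_k-U_k(e^{-\mu})|\le Cc_1M^2e^{CM}\le\tfrac14
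$$
for small $c_1$. Hence $e^{-\mu\tau_{j,k}}\le\frac12$, and $\tau_{j,k}\ge n\log2/M\ge c_1n$. ∎

## 4 Convergence rate at every iterate

Assume (a) or (b). Constants may depend on $\alpha$ and on $\{t_k\}$. Let $\delta\in(0,1)$ be sufficiently small, and let $0<r\le\delta^2$. Before Lemma 4.4, constants depend on neither $\delta$ nor $r$.

Let $p_k(\omega)$ and $q_k(\omega)$ be the points $x_k$ and $y_k$ of (1) for the rotation $x\mapsto e^{\mathrm i\omega}x$ of $\mathbb C$, started at $1$. Define
$$
D_k:=\max_{0\le\omega\le r}|p_k(\omega)-p_{k-1}(\omega)|,\qquad\phi_k:=|t_k(1+t_k)|,\qquad\sigma_k:=r(\phi_kD_k+r).
$$
Write $\Sigma_{j,k}:=\sum_{m=j}^{k-1}\sigma_m$, and let $N(r)$ be the largest $k$ with $\Sigma_{0,k}\le\delta^2$. Note that $N(r)\le r^{-2}$.

We first show that slow rotations are not damped before time $N(r)$.

**Lemma 4.1** *For $0\le j\le k\le N(r)$ and $0\le\omega\le r$,*
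$$
\tfrac12\le|p_k|\le2,\qquad|p_k-e^{\mathrm i\alpha\omega\tau_{j,k}}p_j|\le C(D_j+r+\Sigma_{j,k}). \tag{6}
$$
*In particular, $W_k\ge r/4$.*

*Proof* We use induction on $k$, so we may assume that $|p_m|\le2$ for $m<k$. Write $\beta_m:=\beta^k_m$, $d_m:=p_m-p_{m-1}$ and $\zeta:=\alpha(e^{\mathrm i\omega}-1)$. Apply (5) with $u_m=\zeta q_m$. Since $q_m=z_m+t_m(1-\beta_m)d_m$, we get
$$
z_{m+1}=e^{\mathrm i\alpha\omega\beta_m}z_m+\zeta b_m+O(r^2),\qquad b_m:=\beta_m(1-\beta_m)t_md_m .
$$
Consequently,
$$
p_k=e^{\mathrm i\alpha\omega\tau_{j,k}}z_j+\zeta\sum_{m=j}^{k-1}e^{\mathrm i\alpha\omega\tau_{m+1,k}}b_m+O(r^2(k-j)).
$$
From $\beta_{m-1}=1+t_m\beta_m$ and $t_{m-1}d_{m-1}=d_m+O(r)$, we obtain
$$
b_{m-1}+b_m=-t_m(1+t_m)\beta_m^2d_m+O(r).
$$
Adjacent exponentials in the sum differ by $O(r)$, the $b_m$ are bounded, and $|\zeta|\le r$. Grouping the terms in pairs therefore bounds the middle term by $C(\Sigma_{j,k}+r)$. Since $z_j=p_j+O(D_j)$, the second estimate in (6) follows.

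Taking $j=0$ gives $||p_k|-1|\le C\delta^2\le\frac12$, which completes the induction. Finally, $W_k\ge|1-e^{\mathrm ir}|\,|p_k(r)|\ge r/4$. ∎

**Lemma 4.2** *There are numbers $E_0,\dots,E_{N(r)}$ such that*
$$
c(D_k+r)\le E_k\le C(D_k+r),\qquad E_{k+1}^2\le E_k^2+C\sigma_k .
$$
*In particular, $E_k\le C\delta$.*

*Proof* Let $s$ be the square root of $1+\zeta$ close to $1$, so that $|s|\le1$ and $|s-1|\le r$. The quantity $e_k:=p_k-sp_{k-1}$ satisfies $|e_k-d_k|\le2r$ and
$$
e_{k+1}=t_kse_k+(1+t_k)s(s-1)p_k .
$$
Put $a_k:=\sup_{m\ge k}|t_k\cdots t_{m-1}|$, where the empty product is $1$. Then $1\le a_k\le2B$ and $|t_k|a_{k+1}\le a_k$. Multiply the recursion by $a_{k+1}$ and take squared moduli. The cross term is at most $C\phi_kr|e_k|$. Hence $E_k^2:=r^2+a_k^2\max_\omega|e_k|^2$ has the stated properties. ∎

To take large earlier steps into account, we introduce the envelope
$$
H_k:=\max_{0\le m\le k}\big(E_m-\delta r(k-m)\big),\qquad E_k\le H_k\le C\delta .
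$$
The next lemma gives one linear functional that distinguishes the last two iterates and separates the current point from the distant past. We regard complex $L^2$ spaces as real Hilbert spaces.

**Lemma 4.3** *There is a constant $\gamma\in(0,1)$ with the following property. For $1\le k\le N(r)$, there are a measure $\rho$ of mass $2$ on $[0,r]$ and a vector $e\in L^2(\rho)$ such that*
$$
\|e\|\le C,\qquad|\langle p_k-p_{k-1},e\rangle|\ge\gamma D_k,\qquad\langle q_k,e\rangle\ge2D_k, \tag{7}
$$
$$
\langle q_j,e\rangle\le\langle q_k,e\rangle-2D_k\qquad\text{for }0\le j\le k-H_k/(\delta r). \tag{8}
$$

*Proof* Consider $j$ as in (8), and put $n:=k-j$ and $\theta:=\min\{1,rn\}$. For $j\le m\le k$, we have $E_m\le C\delta$ and $E_m\le H_k+\delta rn\le2\delta rn$. Also $\Sigma_{j,k}\le\min\{\delta^2,C\delta rn\}$. Together with (6), these bounds give
$$
D_m\le C\delta\theta,\qquad|p_m-e^{\mathrm i\alpha\omega\tau_{j,m}}p_j|\le C\delta\theta,\qquad j\le m\le k. \tag{9}
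$$
It follows that $|e^{\mathrm i\alpha\omega(\tau_{j,m}-\tau_{j,m-1})}-1|\le C\delta\theta<1$ for $j<m\le k$ and all $\omega\in[0,r]$. By continuity in $\omega$, we get $|\tau_{j,m}-\tau_{j,m-1}|\le C\delta n$. For small $\delta$, Lemma 3.1 now gives $c_1n\le\tau_{j,k}\le Bn$.

Define
$$
f(x):=\frac1r\int_0^r\operatorname{Re}\frac{(1-\mathrm i)x(\omega)}{p_k(\omega)}\,d\omega .
$$
Then $f(p_k)=1$. With $u:=\alpha r\tau_{j,k}$, relation (9) yields
$$
1-f(q_j)=\Big(1-\frac{\sin u}u\Big)+\frac{1-\cos u}u+O(\delta\theta)\ge c\theta .
$$
Indeed, the two explicit terms are nonnegative, and their sum is at least $c\min\{1,u\}$.

Choose $\omega_*\in[0,r]$ and a complex number $\vartheta$ of modulus one such that $g(x):=\operatorname{Re}(\vartheta x(\omega_*))$ satisfies $g(p_k-p_{k-1})=D_k$. By (9), $|g(q_j)-g(p_k)|\le C\theta$.

Let $\rho$ be the normalized Lebesgue measure plus the unit mass at $\omega_*$. Let $e$ represent $f\pm\gamma g$, with the sign chosen so that the second inequality in (7) holds. For a small $\gamma$ independent of $\delta$, we have
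$$
\langle p_k,e\rangle\ge\tfrac12,\qquad\langle q_j,e\rangle\le\langle p_k,e\rangle-c\theta .
$$
Finally, $\|q_k-p_k\|\le CD_k$. The remaining assertions follow for small $\delta$ from $D_k\le C\delta$ and $D_k\le C\delta\theta$, respectively. ∎

Now fix $\delta$. The following lemma constructs the nonlinear operator.

**Lemma 4.4** *For each $\kappa\in(0,1)$, there is a constant $C$, independent of $r$, such that*
$$
\sigma_k\le C(W_{k-1}^2+W_k^2+W_{k+1}^2)\qquad\text{whenever }1\le k\le N(r)\text{ and }E_k\ge\kappa H_k .
$$

*Proof* Put $W:=\max\{W_{k-1},W_k,W_{k+1}\}$, so that $W\ge r/4$. If $\phi_kD_k\le r$, the assertion is immediate. Otherwise $D_k\ge cr$, and so $H_k\le CD_k$.

Take $\rho$ and $e$ from Lemma 4.3. With a small constant $\varepsilon>0$, set
$$
\Delta:=\frac{\gamma\phi_kD_k}{2(B+1)^2}\in[cr,D_k],\qquad\mu:=\frac{\varepsilon r}\Delta .
$$
We may assume that $\mu\le1$ and $\mu\|e\|^2\le1$. For $a$ in the interval $\mathcal I:=\{a:|a-\langle q_k,e\rangle|\le D_k\}$, let
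$$
\psi(s):=\min\{\max\{s-a+\Delta,0\},2\Delta\},\qquad\chi(s):=\max\{\Delta-|s-a|,0\}.
$$
Let $U$ be multiplication by $e^{\mathrm i\omega}$, and define on $L^2(\rho)\oplus\mathbb R$
$$
T(x,\xi):=\Big(U\big(x-\mu\psi(\langle x,e\rangle)e\big),\ \tfrac12\xi+\tfrac12\sqrt\mu\,\chi(\langle x,e\rangle)\Big).
$$

*The operator is admissible.* For two arguments, let $\bar\psi$ be the difference of the values of $\psi$. Since $\psi$ is non-decreasing and $1$-Lipschitz, the first components of the images have squared distance at most $\|x-x'\|^2-\mu\bar\psi^2$. Since $\chi=\Delta-|\psi-\Delta|$, the second components have squared distance at most $|\xi-\xi'|^2+\mu\bar\psi^2$. So $T$ is non-expansive. By (7), $a\ge\Delta$, and thus $T(0,0)=(0,0)$. We transfer $T$ to $\mathcal H$ by an isometric embedding and an orthogonal projection.

*Choice of $a$.* Run (1) from $(1,0)$, which has norm $\sqrt2$. Denote the iterates by $(x_m,\xi_m)$, and the first components of the extrapolated points by $y_m$. By (8) and induction, $\psi$ vanishes at every step $j\le k-H_k/(\delta r)$. During these steps, the first component follows $\{p_m\}$ exactly.

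Fewer than $H_k/(\delta r)\le C/r$ steps remain before time $k$. On them, apply (5) to $x_m-p_m$. Since $\|U-I\|\le r$ and $\mu\psi\le2\varepsilon r$, the forcing has norm at most $r\|y_m-q_m\|+C\varepsilon r$. The discrete Gronwall inequality gives
$$
\|x_m-p_m\|\le C\varepsilon r\cdot\frac{H_k}{\delta r}\le C\varepsilon D_k,\qquad m\le k .
$$
For small $\varepsilon$, the continuous map $a\mapsto\langle y_k,e\rangle$ therefore sends $\mathcal I$ into itself, and $|\langle x_k-x_{k-1},e\rangle|\ge\gamma D_k/2$. Choose $a$ to be a fixed point of this map.

*The residual.* Write $s_m:=\langle x_m,e\rangle$. Both $s_k$ and $s_{k-1}$ lie at distance at least $\min\{|t_k|,|1+t_k|\}\gamma D_k/2\ge\Delta$ from $a$. On the other hand, $|s_{k+1}-a|\le C\|x_{k+1}-y_k\|\le Cr$. Hence
$$
\chi(s_{k-1})=\chi(s_k)=0,\qquad\chi(s_{k+1})\ge\Delta-Cr .
$$
The second component of the $m$-th residual is $\frac12(\xi_m-\sqrt\mu\,\chi(s_m))$, and its modulus is at most $\sqrt2\,W_m$. Thus $|\xi_{k-1}|+|\xi_k|\le CW$, and (1) gives $\xi_{k+1}\le CW+\frac12\sqrt\mu\,\Delta$. The residual at time $k+1$ gives $\xi_{k+1}\ge\sqrt\mu(\Delta-Cr)-CW$.

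Therefore $\sqrt\mu\,\Delta\le CW$, that is, $\varepsilon r\Delta\le CW^2$. Since $\sigma_k\le Cr\Delta$, the lemma follows. ∎

We can now prove the main result.

**Theorem 4.1** *Consider (1) with a constant coefficient, and assume (a) or (b). There is a constant $c>0$, depending only on $\alpha$ and $\{t_k\}$, such that*
$$
\sum_{k=0}^NW_k^2\ge c\log N,\qquad N\ge1 .
$$
*In particular, $\limsup_{k\to\infty}\sqrt k\,W_k>0$.*

*Proof* Call an index $1\le k<N(r)$ *bad* if $E_k<\kappa H_k$. We first show that bad indices contribute little to $\Sigma_{0,N(r)}$.

We have $H_k=\max\{E_k,H_{k-1}-\delta r\}$. At a bad index, therefore, $H_k=H_{k-1}-\delta r$ and
$$
\sigma_k\le C\kappa rH_k\le\frac{C\kappa}\delta(H_{k-1}^2-H_k^2),
$$
where $C$ does not depend on $\kappa$. If $H_k>H_{k-1}$, then $H_k^2-H_{k-1}^2\le E_k^2-E_{k-1}^2\le C\sigma_{k-1}$. So the sum of all decreases of $H_k^2$ is at most $H_0^2+C\delta^2\le C\delta^2$. Choose $\kappa$ so small that the bad indices contribute at most $\delta^2/8$.

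Next, we compare the scales $r$ and $2r$. By definition, $\sigma_k(r)\le\frac12\sigma_k(2r)$. Hence $N(2r)\le N(r)$ and $\sum_{k<N(2r)}\sigma_k(r)\le\delta^2/2$. On the other hand, $\sum_{k\le N(r)}\sigma_k(r)>\delta^2$. For small $r$, we also have $\sigma_{N(r)}(r)\le\delta^2/8$ and $N(2r)\ge1$.

Thus the indices in $[N(2r),N(r))$ that are not bad contribute at least $\delta^2/4$. By Lemma 4.4,
$$
\sum_{N(2r)\le k<N(r)}(W_{k-1}^2+W_k^2+W_{k+1}^2)\ge c .
$$
Sum this over all sufficiently small dyadic numbers $r\ge N^{-1/2}$. The index ranges are disjoint, and $N(r)\le N$. We obtain $\sum_{k\le N}W_k^2\ge c\log N-C$. Since $W_0=2$, the additive constant can be removed by decreasing $c$. ∎

A single operator can realize the bound up to an arbitrarily slowly vanishing factor.

**Corollary 1** *Assume (a) or (b), and let $0<\epsilon_k\to0$. There are a non-expansive $T$ with a fixed point and a starting point such that*
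$$
\limsup_{k\to\infty}\frac{\sqrt k\,\|x_k-Tx_k\|}{\epsilon_k}=+\infty .
$$

*Proof* Choose increasing indices $k_j$ with $\sqrt{k_j}\,W_{k_j}\ge c$ and $\epsilon_{k_j}\le4^{-j}$. By translation and scaling, choose an operator that fixes $0$, and a starting point of norm at most $2^{-j}$, whose residual at time $k_j$ is at least $2^{-j-1}W_{k_j}$. Take the orthogonal sum of these instances. ∎

## 5 Convergence rate at prescribed iterates

We now show that Theorem 4.1 cannot be strengthened to all large indices, nor restricted to affine operators. The notation local to Sect. 4 is no longer in use. Here $\alpha\in(0,1)$, and constants depend only on $\alpha$.

A *schedule* is a finite list of factors whose first entry is $0$. It defines a map $P$ from the starting point to the last iterate. Concatenating schedules composes these maps. The schedule $(0)$ is called a *plain step*.

The construction keeps two points that advance at different speeds and mixes them slowly, in the manner of Taylor's persistent random walk [20]. We compare the iterates with the flow $S$, as in Bénilan's theory of integral solutions [3]. The change of comparison point over time is related to the last-iterate analysis in [22].

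A *line* is an affine map $\ell:\mathbb R\to\mathcal H$, and we denote its slope by $w$. The *move* $a\to b$ replaces $\ell$ by
$$
s\mapsto\ell(s)-\frac{s-a}{b-a}\,G\ell(b).
$$
It keeps $\ell(a)$ and applies $T_\alpha$ to $\ell(b)$. If $x_{k-1}=\ell(a')$ and $x_k=\ell(a)$, this is the step (1) with $t_k=(b-a)/(a-a')$.

A *cycle* with damping $\epsilon\in(0,\frac12]$ consists of the following operations:

1. $n$ rounds of the moves $4\to-1\to4$;
2. the moves $4\to2\to-1\to0$;
3. the replacement of $\ell(s)$ by $\ell((1-\epsilon)s)$;
4. the move $0\to4$.

Successive cycles are realized in (1) by the factors
$$
-\tfrac54,\ \underbrace{-1,\dots,-1}_{2n-1},\ -\tfrac25,\ \tfrac32,\ -\tfrac13,\ 4(1-\epsilon).
$$
Let $\omega$ be the norm of the slope just before the damping. For $\theta\in[0,\frac14]$, put
$$
\sigma:=\tfrac5{12},\qquad\kappa:=8-8\theta-\theta^2,\qquad h_\theta:=n+\tfrac{11}3+\sigma\theta,
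$$
$$
V_\theta(\ell,p):=\|\ell(\theta)-p\|^2+\kappa\|w\|^2 .
$$
The proof of the following lemma is in the Appendix.

**Lemma 5.1** *There are constants $n$ and $C_0$ such that every cycle $\ell\mapsto\ell^+$ satisfies, for all $p\in\mathcal H$ and $\theta\in[0,\frac14]$, with $r:=\|Gp\|$,*
$$
V_\theta(\ell^+,S(h_\theta)p)\le V_\theta(\ell,p)+2\theta\epsilon\omega\|\ell(\theta)-p\|+2\kappa(\sigma r\omega-\epsilon\omega^2)+C_0(r^2+\epsilon^2\omega^2). \tag{10}
$$

For $Z>0$, define
$$
\Lambda_Z(x):=\inf_p\big(\|x-p\|^2+Z\|Gp\|^2\big).
$$
This quantity is non-decreasing in $Z$, while $\Lambda_Z/Z$ is non-increasing. We say that $P$ has *budget* $v$ and *gain* $E=E(x)\ge0$ if, for some $\tau\ge0$,
$$
\|Px-S(\tau)p\|^2+E\le\|x-p\|^2+v\|Gp\|^2\qquad\text{for all }x,p .
$$
Budgets and gains add under concatenation. Such a schedule does not increase the distance to $\operatorname{Fix}T$, and it satisfies
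$$
\Lambda_Z(Px)+E\le\Lambda_{Z+v}(x). \tag{11}
$$
By Lemma 2.1 with $h=1$, a plain step has budget $C$ and gain $\frac\nu4\|Gx\|^2$.

Fix an integer $l_0\ge\max\{2,C_0\}$. For integers $L\ge l\ge l_0$, the *block* $(L,l)$ runs $L$ cycles with $\epsilon=1/l$ from the constant line $\ell\equiv x$, and returns $x':=\ell(0)$. To write it as a schedule, replace its first factor by $0$ and omit its last move, which does not affect $\ell(0)$.

**Lemma 5.2** *The block $(L,l)$ has budget $v=L(8\sigma^2l+C_0)$ and gain $E=\sigma^2L(8l-C_0)s^2$, for a number $s=s(x)\ge0$. For $U\ge L$, $Z>0$ and $\eta\in(0,1]$, it satisfies*
$$
\Lambda_Z(x')\le\Big((1+\eta)^2Z+\frac{L^2}{\eta^2}\Big)\Big(\Big(1+\frac{Cl}{\sqrt U}\Big)s+\frac{C\sqrt{\Lambda_U(x)}}L\Big)^2. \tag{12}
$$

*Proof* Let $\omega_i$ belong to the $i$-th cycle, and put $s^2:=\epsilon^2\sum_i\omega_i^2/(\sigma^2L)$. Sum (10) with $\theta=0$, using $2\sigma r\omega\le\sigma^2r^2/\epsilon+\epsilon\omega^2$. This gives the budget and the gain.

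For general $\theta$, let $F_i^2$ be the value of $V_\theta$ after $i$ cycles, relative to $S(ih_\theta)p$. Then (10) gives
$$
F_i^2\le F_{i-1}^2+2\theta\epsilon\omega_iF_{i-1}+16\sigma r\omega_i+C_0r^2 .
$$
By induction and $\sum_i\omega_i\le\sigma Lls$,
$$
F_L\le\theta\sigma Ls+Y,\qquad Y^2:=\|x-p\|^2+16\sigma^2Llrs+C_0Lr^2 .
$$
Put $p':=S(Lh_0)p$. The case $\theta=0$ bounds both $\|x'-p'\|$ and the norm of the final slope by $Y$. Letting $\theta$ vary, we get
$$
\|S(\tau)p'-p'\|\le\Delta s+3Y\qquad\text{for }0\le\tau\le\Delta:=\sigma L/4 .
$$
Lemma 2.2 now yields
$$
\Lambda_Z(x')\le\big((1+\eta)^2Z+9\Delta^2/\eta^2\big)(s+3Y/\Delta)^2 .
$$
Finally, $Y^2\le C(\|x-p\|^2+Ur^2)+CL^2l^2s^2/U$. Taking the infimum over $p$ proves (12). ∎

**Lemma 5.3** *For each $U\ge1$, there is a concatenation $P$ of blocks and plain steps, with length at most $C\sqrt U$ and budget at most $CU$, whose gain satisfies $\Lambda_U(Px)\le CE$.*

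*Proof* Let $K\ge l_0$ be an integer, and let $j\ge1$. Apply Lemma 5.2 with $L=l=K^{j+1}$ and $\eta=1$. The block has budget at most $C_1K^{2j+2}$, and
$$
\Lambda_{K^{2j+2}}(x')\le C_1\Lambda_{K^{2j}}(x)+C_1K^2E. \tag{13}
$$
Here $C_1$ does not depend on $K$, and we take it to exceed the budget of a plain step.

Choose $m$ with $\sum_{i=0}^{m-1}(1+2C_1i)^{-1}\ge C_1$. Then fix $K\ge\max\{2m,l_0\}$, and put $A:=K^2\max\{C_1,4/\nu\}$. Let $P_1$ be a plain step. Let $P_{j+1}$ consist of $m$ copies of $P_j$, followed by the block $(K^{j+1},K^{j+1})$. By induction, $P_j$ has length at most $(4n+8)K^j$ and budget at most $2C_1K^{2j}$.

We claim that $\Lambda_{K^{2j}}(P_jx)\le AE$. For $j=1$, this follows from $\|GT_\alpha x\|\le\|Gx\|$. Assume the claim for $j$, and let $x^i$ and $E_i$ be the output and the gain of the $i$-th copy. By (11), for $0\le i<m$,
$$
\Lambda_{K^{2j}}(x^m)\le(1+2C_1i)\Lambda_{K^{2j}}(x^{m-i})\le(1+2C_1i)AE_{m-i}.
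$$
Dividing by $1+2C_1i$ and summing gives $C_1\Lambda_{K^{2j}}(x^m)\le A\sum_iE_i$. Together with (13), this proves the claim for $j+1$. Now take the least $j\ge1$ with $K^{2j}\ge U$. ∎

Write $\Phi_R:=\Lambda_{R^2}/R^2$.

**Lemma 5.4** *For each integer $M\ge l_0$ and each $R\ge M^6$, some concatenation $P$ of blocks and plain steps has length at most $CM^5R$ and satisfies $\Phi_R(Px)\le e^{C/M}\Phi_{2R}(x)$.*

*Proof* Put $l:=\lfloor R/M^5\rfloor\ge M$, $L:=M^3l$ and $U:=M^2l^2\ge L$. Let $Q$ be the schedule of Lemma 5.3 followed by the block $(L,l)$. Its length is at most $CL$. Its budget $v$ lies between $8\sigma^2Ll$ and $(1+C/M)8\sigma^2Ll$.

Let $E$ be the total gain of $Q$. At the start of the block,
$$
s\le(1+C/M)\sqrt{E/v},\qquad\sqrt{\Lambda_U}/L\le CM^{-3/2}\sqrt{E/v}.
$$
For $Z\ge R^2$, inequality (12) with $\eta=1/M$ thus gives $\Lambda_Z(Qx)\le(1+C/M)ZE/v$. Put $a:=(1+C/M)^{-1}$. By (11),
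$$
\Lambda_{Z+v}(x)\ge(1+av/Z)\Lambda_Z(Qx)\ge(1+v/Z)^a\Lambda_Z(Qx).
$$
Let $P:=Q^k$ with $k:=\lceil3R^2/v\rceil$, and let $Z':=R^2+kv\in[4R^2,CR^2]$. Iterating the last inequality gives
$$
\Phi_R(Px)\le(Z'/R^2)^{1-a}\Lambda_{Z'}(x)/Z'\le e^{C/M}\Phi_{2R}(x).
$$
The length of $P$ is at most $CkL\le CM^5R$. ∎

**Theorem 5.1** *Let $\alpha\in(0,1)$. There are a stable sequence $\{t_k\}\subset[-\frac54,4]$ and indices $k_j\in[4^j,C4^j]$, depending only on $\alpha$, with the following properties.*

*(i) $W_{k_j}\le C/k_j$ for all $j\ge0$.*

*(ii) If $T$ is affine, then $\|x_k-Tx_k\|\le C\operatorname{dist}(x_0,\operatorname{Fix}T)/k$ for all $k\ge1$.*

*(iii) Given $N\ge1$, set $t_k=0$ from the last index $k_j\le N$ onward. The resulting sequence is stable, with a bound independent of $N$, and it has $W_N\le C/N$.*

*Proof* For large $j$, stage $j$ applies Lemma 5.4 with $R=2^{2j-i}$ and $M=l_0i^2$, successively for $i=1,\dots,j$. It then takes $4^j$ plain steps. Its length is at most $C4^j$, because $\sum i^{10}2^{-i}<\infty$. Since $\sum i^{-2}<\infty$, Lemma 5.4 and (3) show that its input $x$ and output $x'$ satisfy
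$$
\|Gx'\|^2\le C\Phi_{4^j}(x)\le C16^{-j}\operatorname{dist}(x,\operatorname{Fix}T)^2 .
$$
For the finitely many small $j$, use only the plain steps and enlarge $C$. Concatenate the stages, and let $k_j$ be the end of stage $j$. No stage increases the distance to $\operatorname{Fix}T$, so (i) follows.

To prove stability, let $T$ be linear and follow a single error. It grows by at most a constant factor before the current cycle ends. After that, (10) with $p=0$ and $\theta=0$ shows that no cycle increases $\|\ell(0)\|^2+8\|w\|^2$. Neither does a plain step or the end of a block. Inside each cycle, the iterates are again controlled up to a constant factor. Thus every concatenation of blocks and plain steps is stable, with a common bound.

Plain steps do not increase the residual, so (iii) follows from (i). If $T$ is affine, the residual vectors satisfy (1) with the linear part of $T$. Since $t_{k_j}=0$, stability gives $\|Gx_k\|\le C\|Gx_{k_j}\|$ for $k\ge k_j$. This proves (ii). ∎

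## 6 Implications

Let $A$ and $B$ be maximal monotone operators such that $A+B$ has a zero. Fix $\lambda>0$, and write $J_{\lambda A}:=(I+\lambda A)^{-1}$. With
$$
T:=(2J_{\lambda B}-I)(2J_{\lambda A}-I),
$$
the iteration (1) is the inertial Peaceman/Douglas-Rachford method of [7]. The value $\alpha=1/2$ gives the Douglas-Rachford splitting, and $\alpha=1$ gives the Peaceman-Rachford splitting. For $B=0$, it is the inertial generalized proximal point algorithm.

Every non-expansive operator on $\mathcal H$ equals $2J_{\lambda A}-I$ for some maximal monotone $A$ [6]. Hence the worst-case residual of each of these methods is exactly $W_k$. Proposition 1 and Theorems 4.1 and 5.1 give the following result.

**Corollary 2** *Consider the inertial Peaceman/Douglas-Rachford method or the inertial generalized proximal point algorithm, with constant $\lambda$, constant $\alpha\in[1/2,1)$ and prescribed stable factors.*

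*(i) If the factors may depend on the number $N$ of iterations, the optimal worst-case residual has order $1/N$.*

*(ii) With a single sequence of factors, the worst-case rate $O(k^{-1/2})$ is attainable at every iterate, and $o(k^{-1/2})$ is not.*

## 7 Conclusions

For a constant coefficient in $[1/2,1)$, we have determined what prescribed stable inertial factors can do for the Krasnosel'skiĭ-Mann iteration. They reach the optimal order $1/k$ at iterates chosen in advance. However, the worst-case residual is at least of order $k^{-1/2}$ infinitely often. In this class, an accelerated guarantee at every iterate requires a change in the recursion, such as an anchor or a correction term.

The lower bound does not cover variable coefficients, factors that depend on the iterates, or sequences that satisfy neither (a) nor (b). The constants in Theorem 5.1 are large, and we make no claim about its practical efficiency.

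## A Proof of Lemma 5.1

Take $n:=m^3+m$, where the integer $m$ will be chosen below. Constants marked with $n$ may depend on $n$, and the others do not. Let $q$ be as in Lemma 2.1 with $h=h_\theta$, and write $V:=V_\theta(\cdot,p)$.

*The rounds.* Before round $j$, where $0\le j<n$, let $u_j:=\ell(-1)$ and $v_j:=\ell(4)$, and let $w_j$ be the slope. A round applies $T_\alpha$ to both $u_j$ and $v_j$. Put
$$
\rho_j^2:=\|Gu_j\|^2+\|Gv_j\|^2,\qquad\pi_j:=\|w_j\|^2-\|w_{j+1}\|^2\ge0,\qquad\Gamma:=\sum_j(\rho_j^2+\pi_j).
$$
The sequence $\{\rho_j\}$ is non-increasing. We have the identity
$$
V(\ell)=\tfrac{4-\theta}5\|\ell(-1)-p\|^2+\tfrac{1+\theta}5\|\ell(4)-p\|^2+(4-11\theta)\|w\|^2 .
$$
By Lemma 2.1, the change of $V$ in round $j$ is therefore at most
$$
-2\langle q,\ell(\theta)-p\rangle-c(\rho_j^2+\pi_j)+C_nr^2. \tag{14}
$$

*A reference line.* Among the last $m$ rounds, choose one with $\pi_j\le\Gamma/m$. It also satisfies $\rho_j^2\le\Gamma/m^3$. Let $\ell_*$ be the line before this round, and let $w_*$ be its slope. Put
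$$
g_-:=Gu_j,\qquad g_+:=Gv_j,\qquad\delta:=\sqrt{\Gamma/m}+\epsilon\omega .
$$
Then $\|g_\pm\|\le\delta$, and the remaining rounds move each endpoint by at most $m\rho_j\le\delta$. Since
$$
\pi_j=\tfrac25\langle g_+-g_-,w_*\rangle-\tfrac1{25}\|g_+-g_-\|^2,
$$
we also have $\langle g_+-g_-,w_*\rangle=O(\delta^2)$.

*The four other moves.* Consider one of these moves, $a\to b$, with $y:=\ell(b)=\ell_*(b)+e$. Put $g:=Gy$ and $\xi:=\langle g-g_-,w_*\rangle$. Applying (2) to $y$ and each endpoint of $\ell_*$ gives
$$
(b+1)\xi\ge\tfrac14\|g-g_-\|^2-\|e\|^2,
$$
$$
(4-b)\big(\langle g_+-g_-,w_*\rangle-\xi\big)\ge\tfrac14\|g-g_+\|^2-\|e\|^2 .
$$
If $\|e\|=O(\delta)$, these inequalities imply
$$
\|g\|=O(\delta),\qquad\xi\ge-C\delta^2\ \text{ if }b\ne-1,\qquad\xi\le C\delta^2\ \text{ if }b\ne4. \tag{15}
$$
By induction through the four moves and the damping, the line stays within $O(\delta)$ of $\ell_*$ on $[-1,4]$. So (15) holds for each of the four moves.

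Such a move changes $V$ by
$$
-2\beta\langle g,y-p\rangle-2\gamma\langle g,w_*\rangle+O(\delta^2),\qquad\beta:=\frac{\theta-a}{b-a},\quad\gamma:=\beta(\theta-b)+\frac\kappa{b-a}.
$$
The coefficients are as follows.

| move | $4\to2$ | $2\to-1$ | $-1\to0$ | $0\to4$ |
|---|---|---|---|---|
| $\beta$ | $2-\theta/2$ | $(2-\theta)/3$ | $1+\theta$ | $\theta/4$ |
| $\gamma$ | $-8+7\theta$ | $-2+3\theta$ | $8-7\theta$ | $2-3\theta$ |

Thus $\beta\ge0$ for each move, and
$$
\sum\gamma=0,\qquad\sum\beta=\tfrac{11}3+\sigma\theta,\qquad\sum\beta(b-\theta)=\kappa\sigma .
$$
Moreover, $\gamma<0$ for $b=-1$ and $\gamma>0$ for $b=4$. By (15),
$$
\sum\gamma\langle g,w_*\rangle=\sum\gamma\xi\ge-C\delta^2 .
$$
Lemma 2.1 now bounds the total change of $V$ in these four moves by
$$
-2\sum\beta\langle q,y-p\rangle+C\delta^2+C_nr^2. \tag{16}
$$

*Summation.* Let $\hat\ell$ be the line just before the damping, and let $\hat w$ be its slope. The damping changes $V$ by
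$$
-2\theta\epsilon\langle\hat w,\hat\ell(\theta)-p\rangle-2\kappa\epsilon\omega^2+O(\epsilon^2\omega^2).
$$
Any two lines in the cycle differ on $[-1,4]$ by at most $C_n(\sqrt\Gamma+\epsilon\omega)$. Hence, up to an error of $C_nr(\sqrt\Gamma+\epsilon\omega)$, the terms containing $q$ in (14) and (16) add up to
$$
-2h_\theta\langle q,\ell^+(\theta)-p\rangle-2\kappa\sigma\langle q,\hat w\rangle .
$$
Replacing $p$ by $S(h_\theta)p=p-h_\theta q$ in $V(\ell^+)$ cancels the first of these two terms and adds at most $C_nr^2$. Altogether, with $\ell$ now denoting the initial line,
$$
\begin{aligned}
V_\theta(\ell^+,S(h_\theta)p)-V_\theta(\ell,p)\le{}&2\theta\epsilon\omega\|\ell(\theta)-p\|+2\kappa(\sigma r\omega-\epsilon\omega^2)\\
&-(c-C/m)\Gamma+C_n(r+\epsilon\omega)(\sqrt\Gamma+r+\epsilon\omega).
\end{aligned}
$$
Choose $m\ge2C/c$. Young's inequality then gives (10). ∎
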